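# Colonel Blotto beyond Additive Payoffs: An Approximation Scheme for Weakest-Link and Concave Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum Colonel Blotto games in which each battlefield hosts its own game and the payoff is a nonlinear function of the realized outcomes. We assume that battlefield moves are listed explicitly, payoffs lie in $[0,1]$, and soldiers may be left unused. For every fixed $\varepsilon>0$, we compute an additive $\varepsilon$-Nash equilibrium in deterministic polynomial time when the defender receives the worst battlefield outcome, or when the attacker has a concave nondecreasing utility for total damage. The battlefield games are arbitrary, and both budgets hold on every draw. For the worst-outcome objective, best responses are NP-hard to approximate, and there is no fully polynomial scheme unless P = NP. If all soldiers must be placed and payoffs need not be monotone, even approximating the value within a constant is NP-hard. The algorithm rounds moment relaxations of the two players against each other. The degree of its running time grows extremely fast with $1/\varepsilon$.

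## 1 Introduction

In a Colonel Blotto game, two players divide soldiers among battlefields. Afiouni, Černý, Ling and Kroer (2025) added a second level, in which the allocations determine a game played on each battlefield. They solve the discrete model in polynomial time when battlefield payoffs are summed. Motivated by security, they also consider the minimum of the *expected* battlefield payoffs, for which two-sided equilibria can fail to exist.

A defender whose system fails as soon as one component fails cares about a different quantity, the expectation of the *realized* minimum. This is the weakest-link objective of the contest literature. It defines a finite zero-sum game, so an equilibrium exists, and the difficulty is to compute it. The standard Blotto algorithms use the fact that additive payoffs depend only on each battlefield's marginals. The realized minimum depends on the whole joint distribution. So does any nonlinear utility of the total score.

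We show that these games nevertheless have a polynomial-time approximation scheme (PTAS). Our contributions are summarized in Table 1.

1. We give a PTAS whenever the defender's payoff is a nonincreasing function of total damage that is Lipschitz on a logarithmic scale (Theorem 1). This covers the realized minimum and every concave nondecreasing utility of the attacker. The battlefields may be heterogeneous and their number is unrestricted.
2. If the attacker can guarantee score $u$ with probability $p$, the scheme finds a strategy guaranteeing $(1-\varepsilon)u$ with probability $p-\varepsilon$ (Corollary 2). The benchmark strategy may have any support size.
3. For the realized minimum, we prove that best responses are hard to approximate, that the scheme cannot be made fully polynomial, and that the freedom to leave soldiers unused cannot simply be dropped, all unless P = NP (Theorem 2).

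The scheme settles a question of complexity and is not a practical method. Our bound on the degree of its running time is an iterated tower function of $1/\varepsilon$.

| Objective | Result |
|---|---|
| Expected sum, budgets in unary | Exact linear program (known) |
| Expected minimum | PTAS; no FPTAS unless P = NP |
| Concave nondecreasing utility of total damage | PTAS |
| Score $u$ with probability $p$ | $((1-\varepsilon)u,\ p-\varepsilon)$ in polynomial time for fixed $\varepsilon$ |
| Expected minimum, all soldiers placed, nonmonotone payoffs | NP-hard to approximate |

*Table 1: Moves are listed explicitly. Except in the last row, soldiers may be left unused.*

**Related work.** Ahmadinejad et al. (2019) and Behnezhad et al. (2023) solve additive discrete Blotto games by linear programming. Bichler and Ghosh (2026) give a fully polynomial scheme for the classical continuous game, and Pollatos and Kontogiannis (2026) study general-sum variants. Both works concern additive payoffs. Weakest-link contests have been analyzed for particular contest rules, often with linear costs or with budgets imposed in expectation (Shubik and Weber 1981; Clark and Konrad 2007; Kovenock and Roberson 2018; Aghajan, Paarporn and Marden 2023). We know of no earlier approximation scheme for general battlefields and hard budgets.

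The closest algorithmic work concerns $(u,p)$-maximin strategies. Behnezhad et al. (2018) obtain a logarithmic-factor approximation, and Behnezhad et al. (2019) obtain a PTAS among strategies of *constant support size*. Corollary 2 removes the support restriction at an additive loss in $p$. It is therefore informative when $p$ is not very small.

We use several established ideas: moment hierarchies (Handelman 1988; Sherali and Adams 1990), rounding by conditioning (Barak, Raghavendra and Steurer 2011), energy increments (Szemerédi 1978), finite exchangeability (Diaconis and Freedman 1980), and no-regret self-play (Freund and Schapire 1999). Our use of quantiles resembles linear grouping (Fernandez de la Vega and Lueker 1981). Behnezhad et al. (2019) use a different heavy–light decomposition, and Bichler and Ghosh (2026) also learn over marginals that need not be feasible. Farina and Pipis (2024) avoid hard best responses by means of "good-enough" responses. The new ingredient here is the simultaneous rounding of both players in Lemma 3.

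## 2 Preliminaries

There are $n$ battlefields. Player 1, the attacker, minimizes, and Player 2, the defender, maximizes. On each battlefield, each player has an explicit list of *moves*. A move has a nonnegative integer cost, and every list contains a move of cost zero. In the two-level game, a move consists of a number of soldiers, which is its cost, and a subgame action.

A *plan* of Player $j$ chooses one move per battlefield, with total cost at most $m^j$. We write $a$ and $b$ for plans of Players 1 and 2. A strategy is a distribution over plans, so subgame actions may be correlated across battlefields. If an extra soldier never hurts its owner, leftover soldiers can be placed anywhere, and our results also apply when budgets must be spent exactly.

Moves $a_i,b_i$ cause a random *damage* $D_i(a_i,b_i)\in\mathbb Z_{\ge0}$ with an explicitly given finite distribution. Given the moves, damages are independent across battlefields. Numbers are encoded in binary. The payoff is
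$$U(a,b)=\mathbb E\,g(D),\qquad D=\sum_i D_i(a_i,b_i).$$

**Definition 1.** An aggregator $g:[0,\infty)\to[0,1]$ is *$\lambda$-regular* if it is nonincreasing and $g(s)-g(t)\le\lambda\ln(t/s)$ for all $0<s\le t$.

We assume that the values of $g$ at integers are rational and computable in polynomial time. Every convex nonincreasing $g$ is $1$-regular, because $s|g'(s)|\le g(0)-g(s)\le1$.

A pair $(\nu,\mu)$ is an *$\varepsilon$-equilibrium* if $\max_bU(\nu,b)-\min_aU(a,\mu)\le\varepsilon$. Strategies are output as polynomial-size sampling procedures.

We use the following standard fact (Hazan 2016). Let a polytope in $[0,1]^N$ be given by linear inequalities, possibly with auxiliary variables. Against adaptively chosen linear functions with bounded coefficients, follow-the-regularized-leader has average regret at most $\varepsilon$ after $\mathrm{poly}(N,1/\varepsilon)$ rounds. With a quadratic regularizer and rounded coefficients, each round solves one convex quadratic program of polynomial bit size.

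## 3 Colonel Blotto with Discrete Soldiers

### 3.1 Main results

**Theorem 1.** Fix $\lambda$ and $\varepsilon>0$. In the model of Section 2 with a $\lambda$-regular aggregator, an $\varepsilon$-equilibrium can be computed in deterministic polynomial time.

In the *weakest-link game*, the battlefields instead have independent, possibly random, outcomes $u_i(a_i,b_i)\in[0,1]$, and $U=\mathbb E\min_i u_i$.

**Corollary 1.** For fixed $\varepsilon>0$, an $\varepsilon$-equilibrium of the weakest-link game can be computed in polynomial time. The same holds for $U=\mathbb E\max_i u_i$.

A strategy of Player 1 is *$(u,p)$-maximin* if $\Pr[D\ge u]\ge p$ against every plan of Player 2.

**Corollary 2.** Fix $\varepsilon>0$. Given $u>0$, one can compute in polynomial time a strategy that is $((1-\varepsilon)u,p-\varepsilon)$-maximin whenever a $(u,p)$-maximin strategy exists. This includes classical discrete Blotto with binary battlefield weights and unary budgets.

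**Theorem 2.** The following hold for weakest-link games with outcomes in $\{0,1\}$ and unary budgets, even when only one player has soldiers.

(a) Approximating the value to inverse-polynomial additive error is NP-hard (outcomes may be random).

(b) If plans must spend the entire budget and outcomes need not be monotone in the allocation, it is NP-hard to distinguish value $0$ from value at least $1/9$.

(c) Finding a best response to an explicitly listed strategy, within additive error $1/70$, is NP-hard.

The rest of this section states the steps toward Theorem 1. All proofs are in the appendix. We take $R=1/\varepsilon\ge2$ to be an integer and construct an $O(\varepsilon)$-equilibrium. The constants in $O(\cdot)$ depend only on $\lambda$. Other quantities called constant may depend on $\varepsilon$.

### 3.2 Capped payoffs

By adding a constant to $g$, assume $g(0)=1$. Let $D_{\max}\ge1$ bound the total damage. Multiply $g$ by the function that equals $1$ up to $D_{\max}$, falls linearly to $0$ at $2D_{\max}$, and then stays at $0$. This leaves the game unchanged and increases $\lambda$ by at most $2$.

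For $r\in[R]$, let $d_r$ be the least integer with $g(d_r)<r/R$. These numbers are found by binary search and satisfy $d_1\ge\dots\ge d_R\ge1$. For $0\le r\le R$ and all move vectors, feasible or not, put
$$U_r(a,b)=\mathbb E\min\{r/R,\ g(D)\}.$$

**Lemma 1.** There are constants $J,\Gamma\ge1$ and an index set $Q$, depending only on $\varepsilon$, with the following property. Let $z_i^0=0$ and $z_i^r=\mathbb E\min\{1,JD_i/d_r\}$. One can compute coefficients with $\sum_{q\in Q}|\gamma_q^r|\le\Gamma$ and functions $0\le p^r_{q,i}\le z_i^r$ such that
$$U_r(a,b)=\sum_{q\in Q}\gamma_q^r\prod_i\bigl(1-p_{q,i}^r(a_i,b_i)\bigr)\pm O(\varepsilon).$$

**Lemma 2.** If $a'$ is a random move vector with $\Pr[a_i'\ne a_i]\le\varepsilon$ for all $i$, then $\mathbb E\,U_r(a',b)\le U_r(a,b)+O(\varepsilon)$ for all $r$ and $b$.

### 3.3 Tagged games

In a *tagged game*, each player chooses a tag $t$ and a plan within a budget $m(t)$. Tags $t,t'$ determine a cap $\kappa(t,t')\in\{0,\dots,R\}$, and the payoff is $W=U_{\kappa(t,t')}$. In the proof of Theorem 1, the attacker's tag is a reserve of soldiers. The defender's tag states how much payoff she claims against each reserve.

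An *item* is a triple (tag, battlefield, move). We identify a tagged plan with its indicator vector on items. For nonnegative item vectors $x,y$, define the *risk*
$$Z(x,y)=\sum_{t,t',i,a_i,b_i}x(t,i,a_i)\,y(t',i,b_i)\,z_i^{\kappa(t,t')}(a_i,b_i).$$
Define $Z_q\le Z$ in the same way, with $p_{q,i}^{\kappa}$ in place of $z_i^\kappa$. A *partial strategy* may forfeit with some probability. A forfeit has payoff $1$ if it is Player 1's and $0$ if it is Player 2's. Set $K=2R^3(J+R)$.

**Proposition 1.** Fix $\varepsilon$ and a bound on the number of tags. Given *reference vectors* $\bar x,\bar y\ge0$ with $Z(\bar x,\bar y)\le K$, one can compute in polynomial time partial strategies $\nu,\mu$, a number $w$, and item vectors $\varphi,\psi$ with entries in $[0,1]$ such that:

1. $W(a,\mu)\ge w-\langle\varphi,a\rangle$ for every tagged plan $a$;
2. $W(\nu,b)\le w+\langle\psi,b\rangle+O(\varepsilon)$ for every tagged plan $b$;
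3. $\langle\varphi,\bar x\rangle$ and $\langle\psi,\bar y\rangle$ are $O(\varepsilon)$;
4. $\nu$ uses each tag $t$ with probability at most $R\sum_{a_1}\bar x(t,1,a_1)$.

The penalties $\varphi,\psi$ identify items that the references underrepresent. Theorem 1 follows by learning references for which the average penalties are small.

### 3.4 Pseudo-strategies

Fix references as in Proposition 1 and put $\delta=\varepsilon/\Gamma$. The *weight* of an item $e$ is $\omega(e)=Z(e,\bar y)$ for Player 1 and $\omega(e)=Z(\bar x,e)$ for Player 2. A tagged plan is *admissible* if its total weight is at most $RK$.

The proof of Lemma 3 specifies numbers $C(\tau)$ and $\Delta(\tau)$ that depend only on $\tau$, $\varepsilon$ and the bound on the number of tags. Define
$$\tau_0=\delta^4,\qquad \tau_{l+1}=\min\{\delta^3\tau_l/K,\ \delta/C(\tau_l)\}.$$
We have $\langle\omega,\bar x\rangle+\langle\omega,\bar y\rangle\le2K$, and each weight lies in at most two of the intervals $(\tau_{l+1},\tau_{l-1}]$. Hence, for some $1\le l\le\lceil4K/\delta^3\rceil$, the items with weight in that interval contribute at most $\delta^3$ to this sum. Fix such an $l$, and write $\tau=\tau_l$, $C=C(\tau)$ and $\Delta=\Delta(\tau)$.

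An item is *heavy* if $\omega>\tau$, *light* if $\omega\le\tau_{l+1}$, and *medium* otherwise. For $\bar x$, and likewise for $\bar y$,
$$\sum_{e\text{ medium}}\bar x(e)\omega(e)\le\delta^3,\qquad \tau\sum_{e\text{ heavy}}\bar x(e)\le2\delta^3,\qquad C\omega(e)\le\delta\ \text{ for light }e.\tag{1}$$

A *head* $h$ consists of a tag $t$ and a set of at most $k=\lceil RK/\tau\rceil$ heavy items with that tag. Its polytope $P_h$ consists of the vectors $x\ge0$ that are supported on tag $t$, have mass one on each battlefield, have cost at most $m(t)$ and weight at most $RK$, and whose heavy coordinates are the indicator of $h$. We keep only heads with $P_h\ne\emptyset$. Every admissible plan belongs to the polytope of its head.

A *pseudo-strategy* $\alpha$ assigns to each head a linear functional $\alpha_h$ on polynomials of degree at most $\Delta$. We require that $\alpha_h[f_1\cdots f_d]\ge0$ whenever $0\le d\le\Delta$ and the $f_i$ are affine and nonnegative on $P_h$. We also require that the mass $|\alpha|=\sum_h\alpha_h[1]$ is at most one. Write $\mathrm{mom}(\alpha)=\sum_h\alpha_h[x]$. A *form* $F$ is a family of polynomials $F_h$ of degree at most $\Delta$, and $\alpha[F]=\sum_h\alpha_h[F_h]$. Evaluation at an admissible plan is a pseudo-strategy.

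Let
$$\mathcal P^1=\{\alpha:\mathrm{mom}(\alpha)\le R\bar x\},\qquad \mathcal P^2=\{\beta:\mathrm{mom}(\beta)\le R\bar y\}.$$
By Farkas' lemma, positivity need only be imposed on products of the inequalities defining $P_h$. Thus $\mathcal P^1$ and $\mathcal P^2$ are polynomial-size polytopes. They contain $0$, and their moment coordinates lie in $[0,1]$.

**Lemma 3 (cross-rounding).** Given $\alpha\in\mathcal P^1$ and $\beta\in\mathcal P^2$, one can compute in polynomial time partial strategies $\nu,\mu$ and forms $F^1,F^2$, with coefficients bounded by a constant, such that
$$F^1(a)\le W(a,\mu),\qquad F^2(b)\ge W(\nu,b)$$
for all admissible $a,b$, and
$$\beta[F^2]\le1-|\alpha|+\alpha[F^1]+O(\varepsilon).\tag{2}$$
Moreover, $\nu$ satisfies part 4 of Proposition 1.

The lemma does not claim that a rounded strategy is as good as its pseudo-strategy against every opponent. It compares only two matches: $\alpha$ against the rounding of $\beta$, and the rounding of $\alpha$ against $\beta$. That comparison suffices for self-play, which is why the hardness of best responses is no obstacle.

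## 4 Colonel Blotto with Continuous Soldiers

Afiouni et al. (2025) leave randomized continuous allocations for future work. For the realized minimum, discretization gives the following result.

**Corollary 3.** Let allocations be nonnegative real vectors with total at most $m^j$, and let the subgames be finite. Suppose the battlefield payoffs lie in $[0,1]$, can be evaluated in polynomial time, and are $\Lambda$-Lipschitz in each allocation. For fixed $\varepsilon>0$, an $\varepsilon$-equilibrium of the two-sided weakest-link game can be computed in time polynomial in the input size and $\Lambda(m^1+m^2)$.

## 5 Conclusion

Additivity is not needed for polynomial-time approximation of Blotto equilibria. With explicit moves and the freedom to leave soldiers unused, weakest-link and concave objectives have a PTAS for arbitrary battlefield games. It remains open whether the degree of the running time can be made polynomial in $1/\varepsilon$.

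## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $f$ equal $1$ on $[0,1-\varepsilon]$ and $0$ on $[1,\infty)$, and be linear in between. For an integer $D$, the condition $f(D/d_l)>0$ implies $g(D)\ge l/R$. Also, $g(D/(1-\varepsilon))\ge l/R$ implies $f(D/d_l)=1$. Hence
$$\min\{r/R,\ g(D/(1-\varepsilon))\}-\varepsilon\ \le\ \varepsilon\sum_{l\le r}f(D/d_l)\ \le\ \min\{r/R,\ g(D)\}.$$
By regularity, the outer terms differ by $O(\varepsilon)$.

Weierstrass' theorem in the variable $e^{-t}$ gives rationals $c_1,\dots,c_J$ with $|f(t)-\sum_jc_je^{-jt}|\le\varepsilon$ for all $t\ge0$. Let $Q=[R]\times[J]$. For $q=(l,j)$ with $l\le r$, put
$$\gamma_q^r=\varepsilon c_j,\qquad p_{q,i}^r=\mathbb E\bigl[1-e^{-jD_i/d_l}\bigr]\le z_i^r.$$
For $l>r$, set both to zero. Independence gives the expansion with $\Gamma=\max\{1,\sum_j|c_j|\}$. Rounding each $p^r_{q,i}$ down to a nonnegative rational within $\varepsilon/(n\Gamma)$ adds error at most $\varepsilon$. ∎

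### A.2 Proof of Lemma 2

Draw the damages for $(a,b)$ independently of $a'$, and reuse them on unchanged battlefields. If $D=0$, the payoff cannot increase. Otherwise, let $\eta$ be the fraction of $D$ that comes from changed battlefields. Given the damages, $\mathbb E\eta\le\varepsilon$. The new total is at least $(1-\eta)D$, so the capped payoff increases by at most
$$\min\{1,\ -\lambda\ln(1-\eta)\}\le2\max\{1,\lambda\}\,\eta.\qquad∎$$

### A.3 Proof of Lemma 3

For $p_i,p_i'\in[0,1]$, convexity of $t\mapsto\prod_i(1-tp_i')$ on $[0,1]$ gives
$$p_i\ge(1-\delta)p_i'\ \text{ for all }i\quad\Longrightarrow\quad\prod_i(1-p_i)\le\prod_i(1-p_i')+\delta.\tag{3}$$
Constructions described for Player 1 are also performed for Player 2.

**Step 1: Colors and cells.** Let $A_i$ and $B_i$ be the heavy masses of $\mathrm{mom}(\alpha)$ and $\mathrm{mom}(\beta)$ on battlefield $i$. Give each pair $\{i,i'\}$ of distinct battlefields a penalty equal to $A_iB_{i'}+A_{i'}B_i$, plus the $\alpha$-mass and the $\beta$-mass of heads that use both battlefields. The penalties sum to at most $2k^2$. Greedily color the battlefields with $L=\lceil2k^2/\delta\rceil$ colors so that monochromatic pairs have total penalty at most $\delta$.

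A head is *rainbow* if its items have distinct colors. The other heads have total mass at most $\delta$, and
$$\sum_{i\ne i'\text{ of equal color}}A_iB_{i'}\le\delta.\tag{4}$$
For an item vector $x$, let $x^\ell$ be its heavy part of color $\ell\in[L]$. Let $x^0$ be its nonheavy part and $x^{\rm med}$ its medium part.

Group the rainbow heads by tag and set of colors. The corresponding restrictions of $\alpha$ are the initial *cells*. A cell $H$ can be split in two ways. We may partition its heads. Or we may take an affine $f$ with values in $[0,1]$ on every $P_h$ and form $H[f\,\cdot]$ and $H[(1-f)\,\cdot]$, which uses up one degree. Cells of mass zero are discarded.

The *mean* of $H$ is $\mathrm{mom}(H)/|H|$. By positivity, it is a convex combination of points in the polytopes of the heads of $H$. Let $k_H$ be the number of colors in each of these heads.

**Step 2: The sketch of a cell.** Let $H$ have tag $t$. On each battlefield that has a nonheavy item with tag $t$, call a cheapest such item the *base*, and let $c_i^\circ$ be its cost. On other battlefields put $c_i^\circ=0$. The *excess* of an item is its cost minus $c_i^\circ$. Nonheavy items have nonnegative excess.

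For a head of $H$, let $E_\ell$ be the excess of its item of color $\ell$, or $0$ if it has none. Put
$$E_0=m(t)-\sum_ic_i^\circ-\sum_{\ell\ge1}E_\ell.$$
Every $x$ in the head's polytope has nonheavy excess at most $E_0$.

Draw a head in proportion to its mass in $H$. Let $\theta_0$ be the least number with $\Pr[E_0\le\theta_0]\ge1/2$. For $\ell\ge1$, let $\theta_\ell$ be the least number with $\Pr[E_\ell\le\theta_\ell]\ge1/(2L)$. The events $E_\ell<\theta_\ell$ have probabilities summing to less than one, so some head avoids all of them. Therefore
$$\sum_ic_i^\circ+\sum_{\ell=0}^L\theta_\ell\le m(t).\tag{5}$$

Define the *sketch* $\hat x=\hat x_H$ part by part: for $0\le\ell\le L$, let $\hat x^\ell$ be part $\ell$ of the mean of $H$ restricted to $\{E_\ell\le\theta_\ell\}$. It has these properties:

- $\hat x$ is at most $2L$ times the mean of $H$, and $\hat x^0$ is at most twice that mean.
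- For each color $\ell$ used by $H$, the vector $\hat x^\ell$ is a probability distribution on items of excess at most $\theta_\ell$. For the other colors, $\hat x^\ell=0$ and $\theta_\ell=0$.
- $\hat x^0$ has mass at most one per battlefield, total mass $n-k_H$, and total excess at most $\theta_0$.

**Step 3: Turning a sketch into a feasible strategy.** On each battlefield with a base, complete $\hat x^0$ to a probability distribution by adding mass to the base. Next, go through the items of positive excess on all battlefields, in decreasing order of excess. Move their mass to their bases until mass $\delta^{-2}$ has been moved or none remains. Let $\sigma$ be the largest excess that retains mass, and let $V$ be the sum of the variances of the excess on the battlefields.

If $V=0$, the total excess is deterministic and at most $\theta_0$. Otherwise $\sigma>0$, and the expected total is at most $\theta_0-\delta^{-2}\sigma$. In this case, multiply the probability of an item of excess $e$ on battlefield $i$ by $1-\delta(e-\bar e_i)/\sigma$, where $\bar e_i$ is the mean excess there. This *tilt* preserves total probability, lowers the expected total by $\delta V/\sigma$, and leaves total variance at most $(1+\delta)V$. The slack below $\theta_0$ is now at least
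$$\delta^{-2}\sigma+\delta V/\sigma\ge2\sqrt{V/\delta}.$$
By Chebyshev's inequality, independent draws have total excess above $\theta_0$ with probability at most $\delta$.

The partial strategy $\nu_H$ makes these draws and forfeits if their excess is above $\theta_0$. It independently draws one heavy item from each nonzero $\hat x^\ell$, $\ell\ge1$. Each heavy item replaces the nonheavy draw on its battlefield. A battlefield without a base occurs in every head, so the distribution of its color is supported on it and it receives a move. By (5), the resulting plan is feasible.

Write $\hat x^0_i$ for the restriction of $\hat x^0$ to battlefield $i$, and $\gamma_q$ for the coefficient at the cap set by the two tags. We claim that for every tagged plan $b$,
$$\Bigl|W(\nu_H,b)-\sum_q\gamma_q\prod_{\ell\ge1}\bigl(1-Z_q(\hat x^\ell,b)\bigr)\prod_i\bigl(1-Z_q(\hat x_i^0,b)\bigr)\Bigr|\le O(\varepsilon)+\Gamma Z(\xi_H,b),\tag{6}$$
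where $\xi_H\ge0$ is supported on nonheavy items and has mass at most $2k_H+2\delta^{-2}$.

Forfeiting changes the payoff by at most $\delta$. By Lemma 1, it remains to track the expectation of each product.

- Adding and moving mass changes it by at most $Z(\xi',b)$. Here $\xi'$ is the absolute change in $\hat x^0$, which has mass at most $k_H+2\delta^{-2}$.
- The tilt changes it by at most $\delta$, by (3) applied in both directions.
- Deleting the replaced draws changes it by at most $Z(\xi'',b)$. Here $\xi''$ is the expected indicator of these draws, which has mass at most $k_H$.

Taking $\xi_H=\xi'+\xi''$ proves (6).

**Step 4: Scores.** The *scores* are the bilinear functions $S_q^{\ell\ell'}(x,y)=Z_q(x^\ell,y^{\ell'})$ for index pairs of the form $(0,0)$, $(\ell,0)$, $(0,\ell)$ and $(\ell,\ell)$. There are $n_S=|Q|(3L+1)$ of them. Define
$$\Phi^1=\sum_q\gamma_q\,e^{-S_q^{00}}\prod_{\ell\ge1}(1-S_q^{0\ell})_+\,(1-S_q^{\ell0}-S_q^{\ell\ell})_+ .$$
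Define $\Phi^2$ by exchanging $S_q^{0\ell}$ and $S_q^{\ell0}$. Both functions are bounded by $\Gamma$ in absolute value. Changing one score by $\eta$ changes either function by at most $\Gamma\min\{1,|\eta|\}$.

Suppose that $\hat x_H\le C\bar x$ and that $b$ has a rainbow head. Consider the $q$-th term in (6). Its first product equals $\prod_\ell(1-S_q^{\ell0}-S_q^{\ell\ell})$. In the second product, the battlefields where $b$ is heavy contribute $\prod_\ell(1-S_q^{0\ell})$. On the other battlefields, the numbers $p_i=Z_q(\hat x_i^0,b)$ sum to $S_q^{00}$.

Where $b$ is light, (1) gives $p_i\le\delta$. By (3), replacing $1-p_i$ with $e^{-p_i}$ on all these battlefields costs at most $\delta$. Where $b$ is medium, the same replacement costs at most the sum of the $p_i$. Hence
$$|W(\nu_H,b)-\Phi^1(\hat x_H,b)|\le O(\varepsilon)+\Gamma\,\mathrm{err}_H(b),\qquad \mathrm{err}_H(y)=Z(\xi_H,y)+Z(\hat x_H^0,y^{\rm med}).\tag{7}$$
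For a cell $G$ of Player 2, the symmetric estimate compares $W(a,\mu_G)$ with $\Phi^2(a,\hat y_G)$.

For any family of cells obtained by splitting $\alpha$, the bounds (1), $\tau\le\delta^4$ and $R\le1/\delta$ give
$$\sum_H|H|\,\beta[\mathrm{err}_H]\le R\tau\sum_H|H|\,(2k_H+2\delta^{-2})+2R^2\delta^3\le8\delta.\tag{8}$$
Here we used $\sum_H|H|k_H\le R\sum_{e\text{ heavy}}\bar x(e)$ and $\sum_H|H|\hat x_H^0\le2R\bar x$.

**Step 5: Refining the players against each other.** We construct families of cells $\mathcal H_j$ and $\mathcal G_j$ for $j=0,\dots,T$, starting from the initial cells. Step 6 chooses $T$. Each family at stage $j$ has at most $N_j$ cells, where $N_0$ is $2^L$ times the bound on the number of tags.

A cell at stage $j$ is *large* if its mass is at least $\delta/N_j$. The other cells of a player have total mass at most $\delta$. The sketch of a large cell is at most $C_j=2LRN_j/\delta$ times its player's reference. Put $K_j=C_jRK$ and $M_j=\lceil n_SK_j/\delta\rceil^2$. For every large $G\in\mathcal G_j$ and every score $S$, the linear function
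$$f_{G,S}=S(\,\cdot\,,\hat y_G)/K_j$$
takes values in $[0,1]$ on every $P_h$, because points of $P_h$ have weight at most $RK$.

To obtain $\mathcal H_{j+1}$, first split each large cell of $\mathcal H_j$ by its $L+1$ events $\{E_\ell\le\theta_\ell\}$. Then split every cell $M_j$ times by each $f_{G,S}$. Obtain $\mathcal G_{j+1}$ symmetrically. We may take
$$N_{j+1}=N_j\,2^{L+1+n_SN_jM_j},\qquad C(\tau)=C_T,\qquad \Delta(\tau)=1+2\sum_{j<T}n_SN_jM_j.$$

Draw nested cells $H_0,H_1,\dots$ according to their masses. With the remaining probability, draw a null cell of mean zero, on which we set $\Phi^1=\Phi^2=0$. Draw $G_0,G_1,\dots$ independently in the same way. The means $x_j$ and $y_j$ are independent martingales.

For a large $G\in\mathcal G_j$, define a Bernstein polynomial $\mathrm{Ber}_G(x)$ as follows. For each score, toss $M_j$ independent coins of bias $f_{G,S}(x)$ and multiply the success frequency by $K_j$. Evaluate $\Phi^2$ at these estimated scores and take the expectation. On every $P_h$,
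$$|\mathrm{Ber}_G(x)-\Phi^2(x,\hat y_G)|\le\Gamma n_SK_j/\sqrt{M_j}\le\varepsilon.\tag{9}$$

Let $\alpha^\circ$ be the rainbow part of $\alpha$. Then $\alpha^\circ[\mathrm{Ber}_G]$ is the expectation of the same function of the frequencies recorded by the splits leading to $H_{j+1}$. We compare these frequencies with $f_{G,S}(x_{j+1})$.

Imagine $M_j$ further splits by $f_{G,S}$. The $2M_j$ outcomes are exchangeable bits, since the probability of a sequence depends only on its number of successes. The difference between the frequencies in the two halves therefore has second moment at most $1/M_j$. Given $H_{j+1}$, the second frequency has mean $f_{G,S}(x_{j+1})$. By Jensen's inequality, the first frequency differs from $f_{G,S}(x_{j+1})$ by at most $M_j^{-1/2}$ in expectation. Thus
$$\bigl|\alpha^\circ[\mathrm{Ber}_G]-\mathbb E\,\Phi^2(x_{j+1},\hat y_G)\bigr|\le\varepsilon.\tag{10}$$

**Step 6: A stable stage.** For each score, $S_j=S(x_j,y_j)$ is a nonnegative martingale with mean at most $R^2K$. Let $\chi(s)=1/(1+s)$. The energy $\sum_S\mathbb E\chi(S_j)$ is nondecreasing in $j$ and lies in $[0,n_S]$. Choose a stage $j<T$ at which it increases by at most $n_S/T$.

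Each score $S$ reads only one part $y^\ell$ of its second argument. Let $y'$ be the mean of the cell obtained by splitting $G_j$ only by $\{E_\ell\le\theta_\ell\}$, with $y'=y_j$ if $G_j$ is not large. Put $S'=S(x_{j+1},y')$. Then $S_j,S',S_{j+1}$ is a martingale, so $\mathbb E\chi(S')-\mathbb E\chi(S_j)\le n_S/T$. For $s,s'\ge0$,
$$\chi(s')-\chi(s)-\chi'(s)(s'-s)=\frac{(s'-s)^2}{(1+s)^2(1+s')}\ge\frac{\min\{1,|s'-s|\}^2}{2(1+s)^3}.$$
For every $B>0$, the Markov and Cauchy–Schwarz inequalities now give
$$\mathbb E\min\{1,|S'-S_j|\}\le R^2K/B+\sqrt{2(1+B)^3n_S/T}.$$
Choose $B$, and then $T$, so that the right side is at most $\delta/(2Ln_S)$. These choices depend only on $\tau$ and $\varepsilon$. In particular, $C(\tau)$ and $\Delta(\tau)$ do not depend on the threshold for light items, so Section 3.4 is not circular.

Given $H_{j+1}$ and a large $G_j$, we have $S'=S(x_{j+1},\hat y_{G_j})$ with probability at least $1/(2L)$. Hence
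$$\sum_S\mathbb E\Bigl[\mathbf 1_{G_j\text{ large}}\min\bigl\{1,\,|S(x_{j+1},\hat y_{G_j})-S_j|\bigr\}\Bigr]\le\delta.$$
Combine this with (10). Argue symmetrically for the other player at the same stage, with $\mathrm{Ber}_H$ built from $\Phi^1$. We obtain
$$\begin{aligned}\sum_{G\text{ large}}|G|\,\alpha^\circ[\mathrm{Ber}_G]&=\mathbb E\,\Phi^2(x_j,y_j)\pm O(\varepsilon),\\ \sum_{H\text{ large}}|H|\,\beta^\circ[\mathrm{Ber}_H]&=\mathbb E\,\Phi^1(x_j,y_j)\pm O(\varepsilon).\end{aligned}\tag{11}$$

**Step 7: Comparing the two matches.** At means of cells, the positive parts in $\Phi^1$ and $\Phi^2$ are unnecessary. Their factors of color $\ell$ then differ by $S_q^{\ell\ell}(S_q^{0\ell}-S_q^{\ell0})$. This vanishes unless both cells use color $\ell$.

If both do, let $A_i'$ and $B_i'$ be the heavy masses of the two means. Each sums to one over the battlefields of color $\ell$. Summing over those battlefields,
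$$S_q^{0\ell}\le\sum_iB_i'(1-A_i')=\sum_{i\ne i'}A_i'B_{i'}',$$
and the same bound holds for $S_q^{\ell0}$. Since $S_q^{\ell\ell}\le1$, independence and (4) give
$$\mathbb E\,|\Phi^1(x_j,y_j)-\Phi^2(x_j,y_j)|\le\Gamma\delta=\varepsilon.\tag{12}$$

In what follows, sums range over the large cells at stage $j$. Put $\nu=\sum_H|H|\nu_H$ and $\mu=\sum_G|G|\mu_G$, forfeiting the remaining mass. The bound on the tags of $\nu$ follows from $\mathrm{mom}(\alpha)\le R\bar x$. On rainbow heads, define
$$F^1=\sum_G|G|\,\bigl(\mathrm{Ber}_G-\Gamma\,\mathrm{err}_G-c\varepsilon\bigr),$$
$$F^2=1-\sum_H|H|+\sum_H|H|\,\bigl(\mathrm{Ber}_H+\Gamma\,\mathrm{err}_H+c\varepsilon\bigr).$$
On other heads, put $F^1=0$ and $F^2=1$.

For a suitable $c=O(1)$, estimates (7) and (9) give the two pointwise bounds of the lemma. Since $\sum_H|H|\ge|\alpha|-2\delta$, estimates (8), (11) and (12) give (2). The coefficients of the forms are bounded by a constant, because they are built from linear functions with bounded coefficients by a constant number of operations. Approximating the values of $\Phi^1,\Phi^2$ in the Bernstein polynomials by rationals adds error $O(\varepsilon)$. There are constantly many cells, so the construction takes polynomial time. ∎

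### A.4 Proof of Proposition 1

Run regret minimizers on $\mathcal P^1$ and $\mathcal P^2$. In each round, apply Lemma 3 to their current points. Give the first learner the loss $\alpha\mapsto1-|\alpha|+\alpha[F^1]$ and the second the gain $\beta\mapsto\beta[F^2]$. Let $\nu,\mu,\bar F^1,\bar F^2$ be the averages after polynomially many rounds. By (2) and the regret bounds,
$$\max_{\beta\in\mathcal P^2}\beta[\bar F^2]\le w+O(\varepsilon),\qquad\text{where}\quad w=\min_{\alpha\in\mathcal P^1}\bigl(1-|\alpha|+\alpha[\bar F^1]\bigr).$$
Taking $\alpha=0$ and $\beta=0$ shows that $-O(\varepsilon)\le w\le1$.

Dualize the constraints involving the references. Linear programming gives $\varphi_0,\psi_0\ge0$ such that all pseudo-strategies satisfy
$$1-|\alpha|+\alpha[\bar F^1]+\langle\varphi_0,\mathrm{mom}(\alpha)-R\bar x\rangle\ge w,$$
$$\beta[\bar F^2]-\langle\psi_0,\mathrm{mom}(\beta)-R\bar y\rangle\le w+O(\varepsilon).$$
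The zero pseudo-strategies show that $\langle\varphi_0,\bar x\rangle$ and $\langle\psi_0,\bar y\rangle$ are $O(1/R)$. Evaluation at admissible plans gives parts 1 and 2 for those plans.

Set $\varphi=\min\{1,\varphi_0+\omega/(RK)\}$ coordinatewise, and define $\psi$ likewise. Part 3 holds because $\langle\omega,\bar x\rangle=\langle\omega,\bar y\rangle\le K$. A plan that is inadmissible or uses a truncated coordinate has penalty at least one, so parts 1 and 2 are trivial for it. The penalties of all other plans have not decreased. Part 4 is preserved by averaging. ∎

### A.5 Proof of Theorem 1

**The tagged game.** Player 1's tag is a *reserve* $s\in\mathcal S=\{0\}\cup\{2^l:l\ge0,\ 2^l\le m^1\}$, with budget $m^1-s$. Player 2's tag is a nonincreasing function $\rho:\mathcal S\to\{0,\dots,R\}$, with budget $m^2$. The cap is $\rho(s)$. Player 2 has at most $(|\mathcal S|+1)^R$ tags.

The *$s$-load* of a move of cost $c$ is $\min\{1,c/s\}$ for $s>0$, and $\mathbf 1_{c>0}$ for $s=0$. Loads add over moves and are nonincreasing in $s$. We use three polytopes.

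- $X$ is the convex hull, over $s\in\mathcal S$, of the nonnegative vectors supported on tag $s$ that have mass one per battlefield and $s$-load at most $4R$.
- $Y$ is the convex hull of all tagged move vectors of Player 2, feasible or not.
- $Y_K=\{y\in Y:Z(x,y)\le K\text{ for all }x\in X\}$.

All three have polynomial-size linear descriptions, the last by duality. The set $Y_K$ contains every point of $Y$ supported on the tag $\rho\equiv0$.

**Reducing the number of tags.** We claim that parts 1–3 of Proposition 1 can be achieved in this game for all $\bar x\in X$ and $\bar y\in Y_K$.

Partition $\mathcal S$ into $O(R^3)$ intervals, each of which is a singleton or has probability at most $\varepsilon^3$ under $\bar x$. Replace a reserve by its interval $I$, with budget $m^1-\min I$. Replace $\rho$ by the function $I\mapsto\min_I\rho$. There are now constantly many tags. Caps have not increased, so the images of the references have risk at most $K$.

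Apply Proposition 1 and pull the penalties back to the original items. Regard Player 2's new tags as step functions, and replace Player 1's tag $I$ by $\min I$. Parts 1 and 3 are immediate. In part 2, the cap changes only when $\rho$ is nonconstant on $I$. There are at most $R$ such intervals, and by part 4 each has probability at most $R\varepsilon^3$. The additional error is at most $\varepsilon$.

**Learning the references.** Let regret minimizers choose $\bar x\in X$ and $\bar y\in Y_K$, with gains $\langle\varphi,\cdot\rangle$ and $\langle\psi,\cdot\rangle$. Their gains in each round are $O(\varepsilon)$. After polynomially many rounds, let $\nu,\mu,w,\varphi,\psi$ denote the averages. They satisfy parts 1 and 2 of Proposition 1. Moreover, for some $c=O(1)$,
$$\langle\varphi,x\rangle\le c\varepsilon\ \text{ on }X,\qquad \langle\psi,y\rangle\le c\varepsilon\ \text{ on }Y_K.\tag{13}$$

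**Player 2's strategy.** Let $\mu^*$ be $\mu$ with tags forgotten and forfeits replaced by any plan. Fix a plan $a$ of Player 1. We construct a random tagged plan $(s,a')\in X$ with $\Pr[a_i'\ne a_i]\le\varepsilon$ for all $i$.

If $a$ has fewer than $2R$ moves of positive cost, take $s=0$ and $a'=a$. Otherwise, let $s$ be the largest power of two for which the $s$-load of $a$ is at least $2R$. Then $s\le m^1$. The load is less than $4R$, since doubling $s$ at most halves it. Greedily form $R$ disjoint groups of battlefields, each with load in $[1,2)$. Each group costs at least $s$. Obtain $a'$ by playing zero-cost moves on one uniformly random group.

Lemma 2 and (13) give
$$U(a,\mu^*)\ge\mathbb E\,U(a',\mu^*)-O(\varepsilon)\ge\mathbb E\,W((s,a'),\mu)-O(\varepsilon)\ge w-O(\varepsilon).\tag{14}$$

**Player 1's strategy.** Suppose $y\in Y$ has $\zeta=\max_{x\in X}Z(x,y)>K$. Mixing $y$, with probability $K/\zeta$, with a point of tag $\rho\equiv0$ gives a point of $Y_K$. Since $\psi\ge0$, (13) implies $\langle\psi,y\rangle\le c\varepsilon\zeta/K$. By the minimax theorem, a linear program therefore yields $x^\circ\in X$ with
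$$\langle\psi,y\rangle\le c\varepsilon\bigl(1+Z(x^\circ,y)/K\bigr)\quad\text{for all }y\in Y.\tag{15}$$
Put $x^\circ_{\le s}(i,a_i)=\sum_{s'\le s}x^\circ(s',i,a_i)$.

The strategy $\nu^*$ draws $(s,a)$ from $\nu$, playing any plan in case of a forfeit. Independently on each battlefield $i$, it then substitutes move $a_i'$ with probability $\varepsilon^2x^\circ_{\le s}(i,a_i')$. Call the result $a'$. If the substituted moves have total $s$-load below one, they cost at most $s$, and $\nu^*$ plays the feasible plan $a'$. Otherwise it plays $a$. The expected substituted load is at most $4\varepsilon$, so the second case has probability at most $4\varepsilon$.

Fix a plan $b$ of Player 2. Let $\rho(s)$ be the largest $r\in\{0,\dots,R\}$ such that
$$\sum_{i,a_i}x^\circ_{\le s}(i,a_i)\,z_i^r(a_i,b_i)\le K/R.$$
This function is nonincreasing. For each $r\ge1$, the reserves with $\rho(s)=r$ together contribute at most $K/R$ to $Z(x^\circ,(\rho,b))$. This risk is thus at most $K$, and (15) gives
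$$W(\nu,(\rho,b))\le w+O(\varepsilon).\tag{16}$$

Condition on $(s,a)$, and suppose that $r=\rho(s)+1\le R$. The variable
$$\Xi=\sum_i\min\{1,\ JD_i(a_i',b_i)/d_r\}$$
is a sum of independent variables in $[0,1]$. By the choice of $\rho$, its mean is at least $\varepsilon^2K/R=2(J+R)$. Using $e^{-t}\le1-t/2$ on $[0,1]$, we get
$$\Pr[\Xi<J]\le e^J\,\mathbb Ee^{-\Xi}\le e^{J-\mathbb E\Xi/2}\le e^{-R}\le\varepsilon.$$
When $\Xi\ge J$, the total damage is at least $d_r$, so $g(D)<\rho(s)/R+\varepsilon$. Together with Lemma 2, this gives
$$\mathbb E\,U(a',b)\le\mathbb E\,U_{\rho(s)}(a',b)+2\varepsilon\le U_{\rho(s)}(a,b)+O(\varepsilon).$$
The same inequalities hold when $\rho(s)=R$, since $U_R=U$.

Averaging over $\nu$ and using (16), we obtain $U(\nu^*,b)\le w+O(\varepsilon)$ for every $b$. With (14), this shows that $(\nu^*,\mu^*)$ is an $O(\varepsilon)$-equilibrium. Rescaling $\varepsilon$ completes the proof. ∎

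### A.6 Proofs of Corollaries 1–3

*Corollary 1.* Put $D_i=(n+1)^{\lceil R(1-u_i)\rceil}-1$. Let $g$ interpolate linearly between the points $((n+1)^l-1,\ 1-l/R)$ for $l=0,\dots,R$, and vanish afterwards. This function is convex. If $l=\max_i\lceil R(1-u_i)\rceil$, then $(n+1)^l-1\le D\le(n+1)^{l+1}-1$. Hence $|g(D)-\min_iu_i|\le2\varepsilon$, and Theorem 1 applies. For the maximum, replace $u_i$ by $1-u_i$ and exchange the players. ∎

*Corollary 2.* Let $g$ equal $1$ up to $(1-\varepsilon)u$ and $0$ from $u$ onward, and be linear in between. It is $(1/\varepsilon)$-regular. If a $(u,p)$-maximin strategy exists, the value is at most $1-p$. Player 1's strategy in an $\varepsilon$-equilibrium then satisfies
$$\Pr[D\ge(1-\varepsilon)u]\ge1-\mathbb E\,g(D)\ge p-\varepsilon$$
against every plan. ∎

*Corollary 3.* Restrict each player to a uniform grid on $[0,m^j]$ with mesh at most $\varepsilon/\Lambda$. Rounding a deviation down to the grid preserves feasibility. It changes every battlefield payoff, and hence their minimum, by at most $\varepsilon$. So an $\varepsilon$-equilibrium of the grid game, given by Corollary 1, is a $3\varepsilon$-equilibrium of the continuous game. ∎

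### A.7 Proof of Theorem 2

Parts (a) and (b) share a construction. Let $\mathcal T$ be a family of signed triples, each on three distinct variables among $N$. Number the signed variables $j=1,\dots,2N$. Put $B=(2N)^4+1$, and give signed variable $j$ the cost
$$1+Bj+B^2j^2+B^3j^3.$$
The total cost of a set determines its size and its first three power sums. Hence a set with the same cost as a triple equals that triple.

Player 2 has $m=B^4$ soldiers. Player 1 has none and chooses $a_i\in\{\pm1\}$ on each battlefield $i\in[N]$. Fix $\eta,\theta\in(0,1]$, and assign a *factor* to each allocation of Player 2.

- On battlefield $i$, allocation $0$ has factor $1$. The cost of the signed variable $(i,\sigma)$ has factor $(1+\eta\sigma a_i)/(1+\eta)$.
- On one additional battlefield, each allocation $m-\mathrm{cost}(T)$ with $T\in\mathcal T$ has factor $1$.
- All other allocations have factor $0$.

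A battlefield with $c$ soldiers has outcome $1$ with probability $\theta^{m-c}$ times its factor, and outcome $0$ otherwise. Put $\vartheta=\theta^{Nm}$. A plan that spends all soldiers either always pays zero or encodes a triple $T\in\mathcal T$. In the latter case it pays
$$\vartheta\prod_{(i,\sigma)\in T}\frac{1+\eta\sigma a_i}{1+\eta}.$$
A plan that leaves a soldier unused pays at most $\theta\vartheta$.

*(a)* Take $\theta=1-1/(2Nm)$ and $\eta=(1-\theta)/7$, so that $\vartheta\ge1/2$. Every triple pays at least $(1-6\eta)\vartheta>\theta\vartheta$, so all other plans are dominated.

Deciding whether a 3-uniform hypergraph is 2-colorable is NP-hard (Lovász 1973). Given one with $M$ edges, let $\mathcal T$ contain each edge once with all signs positive and once with all signs negative. Averaged over the common sign, or over $\pm a$, an edge pays $\vartheta(1+3\eta^2)/(1+\eta)^3$ if it is monochromatic under $a$. Otherwise it pays $v_0=\vartheta(1-\eta^2)/(1+\eta)^3$.

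If a proper coloring $a$ exists, Player 1 holds the payoff to $v_0$ by mixing $a$ and $-a$ equally. If none exists, a uniformly random triple guarantees at least $v_0+\eta^2/(4M)$. The gap is inverse polynomial.

*(b)* Take $\theta=\eta=1$. Let $\mathcal T$ consist of the falsifying assignments of the clauses of a formula with three distinct variables per clause. If the formula is satisfiable, the value is $0$. If every assignment falsifies at least $1/9$ of the clauses, a uniformly random clause guarantees $1/9$. Distinguishing these cases is NP-hard (Håstad 2001).

*(c)* Let the battlefields be the vertices of a graph. Player 2 has no soldiers and picks a sign at each vertex. Player 1 has two soldiers and picks a sign at each vertex that receives one. An unattacked vertex has outcome $1$. An attacked vertex has outcome $1$ if the two signs agree, and $0$ otherwise.

Let Player 1 attack the endpoints of a uniformly random edge with uniformly random opposite signs. A plan of Player 2 then earns half the fraction of edges that it cuts, and the optimum is at least $1/4$. A response within $1/70$ of optimal would approximate Max-Cut within a factor $1-4/70>16/17$, which is NP-hard (Håstad 2001). ∎
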